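\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}

\title{On a Short Proof of the Uniform Boundedness Principle with Rates for
Neural Network Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goebbels established sharpness of error bounds for single hidden layer neural
networks by means of a uniform boundedness principle with rates whose error
functionals need not be sub-additive. We give a short proof of this principle.
The counterexample is a lacunary series whose signs are selected one at a time,
as in Sokal's proof of the classical uniform boundedness theorem. The error of
the earlier summands then never has to be estimated. The corresponding part of
the gliding hump argument disappears, and so does one of the hypotheses. In
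Lipschitz classes, the same construction gives a lower bound for every number
of neurons rather than for a subsequence.
\end{abstract}

\section{Introduction}

Let $\sigma:\mathbb{R}\to\mathbb{R}$ be an activation function. Networks with
one input, one output and $n$ hidden neurons realize the functions in
$$\Phi_{n,\sigma}:=\Big\{x\mapsto\sum_{k=1}^n a_k\sigma(b_kx+c_k):
a_k,b_k,c_k\in\mathbb{R}\Big\},$$
which we consider on $[0,1]$. Common choices are the Heaviside function
$\sigma_h:=\mathbf{1}_{[0,\infty)}$ and
\begin{alignat*}{2}
\sigma_c(x)&:=\min\{1,\max\{0,x+\tfrac12\}\}&\quad&\text{(cut function)},\\
\sigma_r(x)&:=\max\{0,x\}&&\text{(ReLU)},\\
\sigma_a(x)&:=\tfrac12+\tfrac1\pi\arctan(x)&&\text{(inverse tangent)},\\
\sigma_l(x)&:=(1+e^{-x})^{-1}&&\text{(logistic function)}.
\end{alignat*}
We write $X^p[0,1]$ for $L^p[0,1]$ if $1\le p<\infty$ and for $C[0,1]$ if
$p=\infty$. The norm is $\|\cdot\|_p$, where $\|\cdot\|_\infty$ is the
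sup-norm. For a set $V$ of bounded measurable functions, the error of best
approximation is
$$E(V,f)_p:=\inf\{\|f-g\|_p:g\in V\}.$$
The modulus of smoothness $\omega_r(f,\delta)_p$ is the supremum over
$0<h\le\delta$ of the $p$-norm on $[0,1-rh]$ of the $r$th difference of $f$
with step size $h$. For $r$ times continuously differentiable $f$ one has
(see \cite[Chapter 2]{DL})
\begin{equation}
\omega_r(f,\delta)_p\le\min\{2^r\|f\|_p,\ \delta^r\|f^{(r)}\|_p\}.
\label{modulus}
\end{equation}

Direct estimates take the form
\begin{equation}
E(\Phi_{n,\sigma},f)_p\le C\,\omega_r\Big(f,\frac1n\Big)_p,
\qquad n\ge\max\{r,2\}.\label{direct}
\end{equation}
They hold with $r=1$ for $\sigma_h$, with $r=2$ for cut and ReLU functions, and
with every $r$ for $\sigma_a$ and $\sigma_l$, see \cite[Sections 1 and 2]{G}
and the references there.

Negative results come in several types. Lethargy theorems provide functions
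whose errors decay arbitrarily slowly, without prescribing their smoothness.
Almira and Oikhberg \cite{AO} treat such results for general non-linear
approximation schemes. Worst case bounds do prescribe smoothness, but the
function may change with $n$. Here we ask for a single function of given
smoothness for which the rate in (\ref{direct}) cannot be improved to little-o.

For sub-linear error functionals, such counterexamples are supplied by the
quantitative uniform boundedness principles of Dickmeis, Nessel and van
Wickeren \cite{DN,DNW}, cf.\ \cite{W} for an approach by Baire category.
Errors of network approximation are not sub-additive. Goebbels
\cite[Theorem 3.1]{G} extended the principle to this situation by adapting the
gliding hump proof of \cite{DNW}, and he applied it to multivariate networks in
\cite{G2}. We know of no other proof of his theorem.

Section \ref{secUBP} contains a short one. It combines two known devices. The
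lacunary series and its smoothness estimate are those of \cite{DNW,G}. The
choice between $f+h$ and $f-h$ is the device by which Sokal \cite{S} proves the
classical uniform boundedness theorem. (He reports that others found it
independently. A related symmetrization occurs in the category argument of
\cite[Theorem 2.2]{AO}, and random signs are used in
\cite[Corollary 7]{R} to build a single hard target for ReLU recurrences.)
Our contribution is the observation that this choice needs only a weak form of
sub-additivity and replaces all estimates for the error of earlier summands.
Section \ref{secSharp} applies the result to networks.

\section{A Uniform Boundedness Principle with Rates by Choice of Signs}
\label{secUBP}

Let $X$ be a real Banach space. By $X^\sim$ we denote the non-negative,
sub-linear, bounded functionals on $X$, that is, the continuous semi-norms.
Errors are described by functionals $E_n:X\to[0,\infty)$, $n\in\mathbb{N}$,
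such that for all $f,g\in X$ and $c\in\mathbb{R}$
\begin{align}
E_{2n}(f+g)&\le E_n(f)+E_n(g),\label{sub}\\
E_n(cf)&=|c|E_n(f),\label{hom}\\
E_n(f)&\le D_n\|f\|_X,\label{bounded}\\
E_{n+1}(f)&\le E_n(f),\label{mono}
\end{align}
with constants $D_n$. The last two conditions enter only through their
consequence
\begin{equation}
E_n(f)\le E_1(f)\le D_1\|f\|_X,\label{stable}
\end{equation}
except in Corollary \ref{corLip}, which uses (\ref{mono}) directly.

An abstract modulus of smoothness is a continuous, non-decreasing, sub-additive
function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for
$t>0$. From $\omega(s)\le\lceil s/t\rceil\omega(t)$ one gets
\begin{equation}
\frac{\omega(s)}{s}\le2\,\frac{\omega(t)}{t}\qquad\text{for }0<t\le s.
\label{quot}
\end{equation}

\begin{theorem}[Uniform Boundedness Principle with Rates]\label{thUBP}
Let $(E_n)_{n=1}^\infty$ satisfy (\ref{sub})--(\ref{mono}) on the Banach space
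$X$. Let $S_\delta\in X^\sim$ and $\mu(\delta)>0$ for $\delta>0$, and let
$\varphi(n)>0$ with $\lim_{n\to\infty}\varphi(n)=0$. Suppose that elements
$h_n\in X$ satisfy
\begin{align}
\|h_n\|_X&\le C_1,\label{test1}\\
S_\delta(h_n)&\le C_2\min\Big\{1,\frac{\mu(\delta)}{\varphi(n)}\Big\},
\label{test2}\\
E_{4n}(h_n)&\ge c_3>0\label{test3}
\end{align}
for all $n\ge n_0$ and $\delta>0$. Then, for every abstract modulus of
smoothness $\omega$ with
\begin{equation}
\lim_{t\to0+}\frac{\omega(t)}{t}=\infty,\label{odd}
\end{equation}
there is an element $f_\omega\in X$ such that
\begin{alignat}{2}
S_\delta(f_\omega)&\le6C_2\,\omega(\mu(\delta))&\quad&\text{for all }\delta>0,
\label{smooth}\\
E_n(f_\omega)&\ge\frac{c_3}{2}\,\omega(\varphi(n))&&\text{for infinitely many }n.
\label{lower}
\end{alignat}
In particular, $S_\delta(f_\omega)=O(\omega(\mu(\delta)))$ and
$E_n(f_\omega)\ne o(\omega(\varphi(n)))$.
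\end{theorem}

This contains \cite[Theorem 3.1]{G}, which has additional hypotheses. There,
(\ref{sub}) is assumed for every number $m$ of summands, with $E_{mn}$ on the
left. Moreover, $\varphi$ is a strictly decreasing function on $[1,\infty)$
that satisfies, for each $0<\lambda<1$,
\begin{equation}
\varphi(\lambda x)\le C_\lambda\varphi(x)\quad\text{for all sufficiently large }x.
\label{doubling}
\end{equation}

\begin{proof}
Fix $0<q\le\frac12$ with $4C_1D_1q\le c_3$. Since $\omega(\varphi(n))\to0$ and
$\omega(\varphi(n))/\varphi(n)\to\infty$, there are indices
$n_0\le n_1<n_2<\dots$ such that $t_k:=\varphi(n_k)$ and $w_k:=\omega(t_k)$,
$k\ge1$, satisfy
\begin{equation}
w_{k+1}\le q\,w_k,\qquad\frac{w_{k+1}}{t_{k+1}}\ge2\,\frac{w_k}{t_k}.
\label{lacunary}
\end{equation}
Put $f_0:=0$, and let $f_k$ be one of the two elements
$$f_{k-1}+w_kh_{n_k},\qquad f_{k-1}-w_kh_{n_k}$$
at which $E_{2n_k}$ is largest. By (\ref{test1}) and (\ref{lacunary}), the
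$f_k$ are the partial sums of an absolutely convergent series
$f_\omega:=\sum_{j\ge1}\pm w_jh_{n_j}$, and $\|f_k-f_\omega\|_X\le2C_1qw_k$.

The two candidates for $f_k$ differ by $2w_kh_{n_k}$. We apply (\ref{sub}) and
(\ref{hom}) to this difference, and then (\ref{sub}) and (\ref{stable}) to
$f_k=f_\omega+(f_k-f_\omega)$. Starting from (\ref{test3}), this gives
\begin{align*}
c_3w_k&\le\tfrac12E_{4n_k}(2w_kh_{n_k})\le E_{2n_k}(f_k)\\
&\le E_{n_k}(f_\omega)+D_1\|f_k-f_\omega\|_X
\le E_{n_k}(f_\omega)+\tfrac12c_3w_k.
\end{align*}
Thus (\ref{lower}) holds for every $n=n_k$, $k\ge1$.

For (\ref{smooth}), put $t:=\mu(\delta)$ and let $k\ge0$ be minimal with
$t_{k+1}\le t$. Since $S_\delta$ is a continuous semi-norm, (\ref{test2})
yields
$$S_\delta(f_\omega)\le C_2\Big[t\sum_{j=1}^k\frac{w_j}{t_j}
+\sum_{j=k+1}^\infty w_j\Big].$$
By (\ref{lacunary}), both sums are dominated by geometric series. The second
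term in the bracket is at most $2w_{k+1}\le2\omega(t)$. The first term vanishes
for $k=0$. For $k\ge1$ it is at most $2tw_k/t_k\le4\omega(t)$, by (\ref{quot})
and $t<t_k$.
\end{proof}

In \cite{G} all signs are positive, so the error of $f_{k-1}$ has to be made
small compared with $w_k$. That proof first separates the case in which some
$h_j$ is itself a counterexample, with its own smoothness estimate. In the
other case it shows, using the $m$-term inequality and (\ref{doubling}), that
all finite linear combinations of test elements have error
$o(\omega(\varphi(n)))$. It then selects the indices under four conditions, one
of which involves the error of the current partial sum. The choice of signs
removes the case distinction and the little-o statement, and only the two
numerical conditions (\ref{lacunary}) remain.

The indices may be taken from any infinite set. Hence the proof also covers the
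weaker resonance condition $\limsup_{n\to\infty}E_{4n}(h_n)>0$ mentioned in
\cite{G}. If $q$ is replaced by $q/k$ in (\ref{lacunary}), it gives
$\limsup_{n\to\infty}E_n(f_\omega)/\omega(\varphi(n))\ge c_3$.

Because (\ref{lacunary}) is explicit, one can also keep the indices close
together and fill the gaps by monotonicity.

\begin{corollary}[Lower Bound for All Indices]\label{corLip}
In Theorem \ref{thUBP}, let $\omega(t)=t^\beta$ with $0<\beta<1$, and assume
$\varphi(n+1)\le\varphi(n)\le L\varphi(n+1)$ for a constant $L$ and all $n$.
Then $f_\omega$ can be chosen such that, in addition,
$$E_n(f_\omega)\ge c\,\varphi(n)^\beta\quad\text{for all }n\in\mathbb{N},$$
with a constant $c>0$.
\end{corollary}

The assumption on $\varphi$ follows from the hypotheses of
\cite[Theorem 3.1]{G}, since these give
$\varphi(n)\le\varphi(\frac{n+1}{2})\le C_{1/2}\varphi(n+1)$ for large $n$.

\begin{proof}
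Choose $0<\theta<1$ with $\theta^\beta\le q$ and $\theta^{1-\beta}\le\frac12$.
Let $n_1:=n_0$, and let $n_{k+1}$ be the first $n>n_k$ with
$\varphi(n)\le\theta t_k$. Then (\ref{lacunary}) holds, so the preceding proof
applies to these indices. By minimality,
$Lt_{k+1}\ge\varphi(n_{k+1}-1)>\theta t_k$. For $n_k\le n\le n_{k+1}$ we obtain
from (\ref{mono})
$$E_n(f_\omega)\ge E_{n_{k+1}}(f_\omega)\ge\frac{c_3}{2}\,t_{k+1}^\beta
\ge\frac{c_3}{2}\Big(\frac{\theta}{L}\Big)^\beta\varphi(n)^\beta.$$
For the finitely many $n<n_1$, use $E_n(f_\omega)\ge E_{n_1}(f_\omega)>0$ and
decrease the constant.
\end{proof}

Neither result holds for every $\omega$. To see this, take $X=\ell^1$,
$\mu(\delta)=\delta$, $\varphi(n)=1/n$, the unit vectors $h_n=e_{4n+1}$, and
$$E_n(x):=\sum_{i>n}|x_i|,\qquad
S_\delta(x):=\sum_{i\ge1}\min\{1,i\delta\}|x_i|.$$
Conditions (\ref{test1})--(\ref{test3}) hold with $C_1=c_3=1$ and $C_2=5$. If
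$S_\delta(x)=O(\delta)$, then $\sum_i i|x_i|<\infty$ and so $E_n(x)=o(1/n)$.
Thus (\ref{odd}) cannot be omitted. Next let $\omega(t)=t\ln(1+1/t)$ and
$S_\delta(x)=O(\omega(\delta))$. Then
$$\sum_{j=1}^{n-1}E_j(x)\le nS_{1/n}(x)=O(\ln n),$$
whereas $\sum_{j=1}^{n-1}\omega(1/j)$ grows like $(\ln n)^2$. So a bound
$E_j(x)\ge c\,\omega(1/j)$ with $c>0$ cannot hold for all $j$.

\section{Sharpness}\label{secSharp}

Theorem \ref{thUBP} can be substituted wherever \cite[Theorem 3.1]{G} is
applied. We verify its hypotheses for the main applications,
\cite[Corollaries 4.1, 4.2 and 4.4]{G}, and add the bounds for all $n$ that
come from Corollary \ref{corLip}. The test elements are those of \cite{G}, up
to constants.

Throughout, $X=X^p[0,1]$, $S_\delta(f)=\omega_r(f,\delta)_p$,
$\mu(\delta)=\delta^r$ and $E_n(f)=E(V_n,f)_p$. All sets $V_n$ below satisfy
$cV_n\subset V_n\subset V_{n+1}$ for $c\in\mathbb{R}$ and
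$V_n+V_n\subset V_{2n}$. This gives (\ref{sub})--(\ref{mono}) with $D_n=1$.

Let $\Sigma_n^m$ consist of the piecewise polynomials of degree less than $m$
with at most $n$ knots in $(0,1)$. Values at knots and endpoints are arbitrary.

\begin{corollary}[Free Knot Splines and Inverse Tangent]\label{corSpline}
Let $r,m\in\mathbb{N}$ and $1\le p\le\infty$. Let $V_n=\Sigma_n^m$, or let
$V_n=\Phi_{n,\sigma}$ for the Heaviside, cut, ReLU or inverse tangent function.
For every abstract modulus of smoothness $\omega$ with (\ref{odd}) there is
$f_\omega\in X^p[0,1]$ with
$$\omega_r(f_\omega,\delta)_p=O(\omega(\delta^r))\quad\text{and}\quad
E(V_n,f_\omega)_p\ne o(\omega(n^{-r})).$$
If $\omega(t)=t^{\alpha/r}$, $0<\alpha<r$, one can achieve
$E(V_n,f_\omega)_p\ge cn^{-\alpha}$ for all $n$, with $c>0$.
\end{corollary}

The resonance condition comes from counting sign changes, as in
\cite[Lemma 4.1]{G}. We say that $g$ has at most $N$ sign changes if at most
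$N$ points divide $(0,1)$ into open intervals on each of which $g\ge0$
throughout or $g\le0$ throughout.

\begin{lemma}\label{laSign}
If a bounded measurable function $g$ has at most $N\in\mathbb{N}$ sign changes
and $h(x):=\sin(4\pi Nx)$, then $\|h-g\|_p\ge1/(2\pi)$ for $1\le p\le\infty$.
\end{lemma}

\begin{proof}
At least $N$ of the $2N$ open period intervals of $h$ contain no dividing
point. On one half of each of them, $gh\le0$ and hence $|h-g|\ge|h|$. The
integral of $|h|$ over such a half is $1/(2\pi N)$. Thus
$\|h-g\|_p\ge\|h-g\|_1\ge1/(2\pi)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corSpline}]
In each case there is $K\in\mathbb{N}$ such that functions in $V_n$ have at
most $Kn$ sign changes. For $\Sigma_n^m$, the knots and the zeroes of the
non-zero pieces amount to at most $n+(n+1)(m-1)\le2mn$ points. For Heaviside,
cut and ReLU functions, $\Phi_{n,\sigma}\subset\Sigma_{2n}^2$. The derivative
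of $g\in\Phi_{n,\sigma_a}$ is a polynomial of degree at most $2n-2$ divided by
$\prod_{k=1}^n(1+(b_kx+c_k)^2)$. By Rolle's theorem, $g$ is constant or has at
most $2n-1$ zeroes.

Put $h_n(x):=\sin(16\pi Knx)$ and $\varphi(n):=n^{-r}$. Then (\ref{test1})
holds with $C_1=1$, and (\ref{modulus}) gives (\ref{test2}) with
$C_2=(16\pi K)^r$. Lemma \ref{laSign} with $N=4Kn$ gives (\ref{test3}). Now
apply Theorem \ref{thUBP}, and Corollary \ref{corLip} with $L=2^r$.
\end{proof}

\begin{corollary}[Logistic Function]\label{corLogistic}
Let $r\in\mathbb{N}$ and $\ell(n):=n(1+\log_2n)$. For every abstract modulus of
smoothness $\omega$ with (\ref{odd}) there is $f_\omega\in C[0,1]$ with
$$\omega_r(f_\omega,\delta)_\infty=O(\omega(\delta^r))\quad\text{and}\quad
E(\Phi_{n,\sigma_l},f_\omega)_\infty\ne o(\omega(\ell(n)^{-r})).$$
If $\omega(t)=t^{\alpha/r}$, $0<\alpha<r$, one can achieve
$E(\Phi_{n,\sigma_l},f_\omega)_\infty\ge c\,\ell(n)^{-\alpha}$ for all $n$,
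with $c>0$.
\end{corollary}

\begin{proof}
As in \cite{G}, we use a bound of Bartlett and Williamson
\cite[Theorem 2]{BW}. For sufficiently large $m$, $W:=3m+1$ and
$M\in\mathbb{N}$, the family of sets
$$\Big\{u\in\{-M,\dots,M\}:a_0+\sum_{k=1}^ma_k\sigma_l(b_ku+c_k)\ge0\Big\}$$
with real parameters has Vapnik-Chervonenkis dimension at most
$2W\log_2(24eWM)$.

For large $n$, take $m=4n$ and $M:=\lceil256\,\ell(n)\rceil$. Then $W\le13n$,
$M\le256n^2$ and $24eWM\le2^{18}n^3$. The dimension is therefore at most
$$26n(18+3\log_2n)\le468\,\ell(n)<2M+1,$$
so some subset of $\{-M,\dots,M\}$ does not belong to the family. After the
substitution $u=2Mx-M$, this provides signs $s_0,\dots,s_{2M}\in\{-1,1\}$ such
that every $g\in\Phi_{4n,\sigma_l}$ satisfies $s_i\,g(\frac{i}{2M})\le0$ for
some $i$.

Fix an infinitely differentiable function $\psi$ with support in
$[-\frac12,\frac12]$ and $0\le\psi\le\psi(0)=1$. Let
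$$h_n(x):=\sum_{i=0}^{2M}s_i\,\psi(2Mx-i).$$
Then $\|h_n\|_\infty=1$ and $\|h_n^{(r)}\|_\infty=O(\ell(n)^r)$. With
(\ref{modulus}), this gives (\ref{test1}) and (\ref{test2}) for
$\varphi(n):=\ell(n)^{-r}$. Since $h_n(\frac{i}{2M})=s_i$, condition
(\ref{test3}) holds with $c_3=1$. Apply Theorem \ref{thUBP}, and Corollary
\ref{corLip} with $L=4^r$.
\end{proof}

\section{Conclusions}

The non-linear uniform boundedness principle with rates follows from a choice
of signs and two geometric series. Since (\ref{doubling}) is not needed, it
also covers exponential rates such as $\varphi(x)=16^{-x}$, which appears in
the preliminary discussion of the logistic function in \cite[Section 4]{G}.

For the Heaviside, cut, ReLU and inverse tangent functions, with $r$ as in
(\ref{direct}) and $0<\alpha<r$, Corollary \ref{corSpline} and the direct
estimate give one function $f$ with $\omega_r(f,\delta)_p=O(\delta^\alpha)$ and
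$$c\,n^{-\alpha}\le E(\Phi_{n,\sigma},f)_p\le C\,n^{-\alpha}
\quad\text{for all }n\in\mathbb{N}.$$
For the logistic function, the logarithmic gap of \cite{G} remains. It comes
from the test elements and not from the principle.

\end{document}
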